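# Uniform phase retrieval for Fourier measurements on a random support

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a complex signal from a single Fourier intensity pattern, with no masks and no reference wave. The signal lives on a known random set of $d$ points in a periodic grid of $n$ points, whose density is at most $\log^{-C}n$. We prove that, with high probability, every signal on this set is stably recoverable unless nearly all of its energy lies in polylogarithmically many shifted or reflected copies of the set. The signal may be chosen after the support and may have dominant entries. For a uniformly random support in dimension at most three, the theorem covers every signal that is not close to being $(1+d^2/n)\,\mathrm{polylog}(n)$-sparse. No support improves this threshold by more than the logarithmic factor. The algorithm is a spectral initialization with an adaptive diagonal correction, followed by truncated Wirtinger flow. It needs $d\,\mathrm{polylog}(n)$ intensities and time nearly linear in $n$.

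## 1. Introduction

In diffraction imaging one records the squared modulus of a Fourier transform, and the classical substitute for the missing phase is knowledge of the support [9]. We work on a periodic grid $G=\mathbb Z_{n_1}\times\cdots\times\mathbb Z_{n_p}$ with $n$ points and characters $\chi_g(t)=\exp(2\pi i\sum_kg_kt_k/n_k)$. For a set $S\subset G$ of size $d$, let $\mathbb C^S$ be the space of vectors supported on $S$. Write
$$\hat x(t)=\sum_{g}x_g\chi_g(t),\qquad \langle u,v\rangle=v^*u,\qquad \operatorname{dist}(z,x)=\min_\theta\|z-e^{i\theta}x\|.$$
Frequencies $t_1,\dots,t_N$ define measurement vectors $a_j\in\mathbb C^S$ through $a_j^*x=\hat x(t_j)$. We set $A_j=a_ja_j^*$.

**The Support-Constrained Problem.** *Given $S$, which $x\in\mathbb C^S$ can be stably recovered, up to a global phase, from the numbers $|\hat x(t_j)|^2$? Can this be done efficiently?*

There is an obvious obstruction. Shifting $x$, or reflecting and conjugating it, does not change $|\hat x|$. Call the $2n-1$ sets
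$$S+r\quad(r\ne0),\qquad r-S\quad(r\in G)$$
the *copies* of $S$. If $x\in\mathbb C^S$ is supported in a copy, then one of these operations keeps it in $\mathbb C^S$. For some supports there are many other obstructions. On an interval, for example, the number of solutions is in general exponential [3].

Most provable algorithms concern other measurements. Wirtinger flow [5] and its truncated version [6] were developed for Gaussian vectors. Gao, Liu and Wang [10] treated independent sub-Gaussian vectors satisfying
$$\mathbb E\big((x^*A_jx)A_j\big)=\tau_2\|x\|^2I+\tau_3xx^*+\tau_4\operatorname{diag}(|x_1|^2,\dots,|x_d|^2),\tag{1.1}$$
with $\tau_3+\tau_4>0$. They cancel the last term by a diagonal correction of the spectral method, and use $O(d\log^2d)$ measurements for a signal fixed in advance. Convex programs have been analysed for sub-Gaussian [13] and heavy-tailed [11] vectors. For Fourier data, the usual remedy is to take several exposures through random masks, and logarithmically many suffice [12].

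Identity (1.1) also occurs without masks. Suppose $S$ is a Sidon set, meaning that $g_1+g_2=g_3+g_4$ has only trivial solutions in $S$. For a uniformly random frequency, (1.1) then holds with $\tau_2=\tau_3=1$ and $\tau_4=-1$. This orthogonality underlies the stability examples of Christ, Pineau and Taylor [7]. It is the borderline case excluded in [10], and it requires $n>d(d-1)$. For much denser supports (1.1) fails badly: the constant unit vector has $\mathbb E|\hat x|^4\ge d^2/n$.

Random supports have been studied before. Dudeja and Bakhshizadeh [8] analyse a bounded number of linearized message passing steps for a Gaussian signal and the Hadamard transform. The closest work on our model is that of Zhang and Zhang [17]. They prove stability estimates for real signals on random sparse supports, some of them simultaneous over a class of signals. We know of no earlier efficient algorithm with a uniform guarantee on supports of nearly full density.

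We show that for a random support, failure can come only from the copies. For $x\ne0$ and an integer $K$, define
$$\beta_K(x)=\min_{X_1,\dots,X_K\text{ copies of }S}\frac{\|x|_{S\setminus(X_1\cup\dots\cup X_K)}\|}{\|x\|}.$$
A random set $S$ is *$\delta$-spread* if $\mathbb P(T\subset S)\le\delta^{|T|}$ for every $T\subset G$. A uniformly random $d$-subset is $(d/n)$-spread. Keeping each point of any region independently with probability $\delta$ gives a $\delta$-spread set.

Let $\nu$ be the uniform probability on $\{1,\dots,N\}$ and $\|\cdot\|_\nu$ its $L^2$ norm. Under $\nu$ we identify $\hat x$ with $(\hat x(t_j))_j$. The nuclear norm is $\|\cdot\|_*$.

**Theorem 1.1.** *There are absolute constants $C_0,n_0$ with the following property. Let $n\ge n_0$, let $L\ge\log n$ be an integer, put $K=L^{C_0}$, and let $S$ be $(1/K)$-spread. Use either all $n$ frequencies or, given $S$, a sample of $N\ge dL^{120}$ independent uniform frequencies. With probability at least $1-n^{-4}$, the following hold simultaneously for all nonzero $x\in\mathbb C^S$ with $\beta_K(x)\ge1/L$.*

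*(a) For every $z\in\mathbb C^S$,*
$$\|zz^*-xx^*\|_*\le\frac7{\beta_K(x)}\,\big\||\hat z|^2-|\hat x|^2\big\|_\nu .$$

*(b) Let $y_j=|\hat x(t_j)|^2+e_j$, where $e$ is any real vector with $\|e\|_\nu\le L^{-40}\|x\|^2$. The iterates (3.1), started from the vector in Definition 2.1, satisfy*
$$\operatorname{dist}(z_k,x)\le(1-L^{-22})^k\|x\|+L^8\|e\|_\nu/\|x\|.$$

The main case is $L=\lceil\log n\rceil$. Each iteration costs two fast Fourier transforms. A randomized implementation of the initialization costs $(n+N)L^{O(1)}$ arithmetic operations.

**Corollary 1.2.** *Let $G$ have at most three cyclic factors, let $n$ be large, and let $S$ be a uniformly random $d$-subset. Take $L=\lceil\log n\rceil$, frequencies as above, and*
$$k_0=(1+d^2/n)\log^{C_1}n,$$
*where $C_1$ is an absolute constant. With probability at least $1-n^{-3}$, every nonzero $x\in\mathbb C^S$ at distance at least $\|x\|/\log n$ from all $k_0$-sparse vectors has $\beta_K(x)\ge1/L$ and satisfies (a) and (b).*

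In Section 4 we show that the factor $1+d^2/n$ is necessary for every support, and that uniform stability fails for random supports of any constant density. The logarithmic exponents are not optimized. Our proof gives $C_0$ of about $10^4$, so the results are asymptotic. We make no claim about signals with $\beta_K(x)<1/L$.

The key step is that a form of (1.1) survives on dense supports. After the Fourier peaks are clipped, the mixed fourth moment of *any* four vectors is nearly Gaussian, provided that *one* of them has little energy in each copy. The data therefore reveal $xx^*w$ for every such vector $w$. It is then enough to find one that correlates with $x$, which we do by making the diagonal correction of [10] adaptive.

Section 2 states the moment theorem and analyses the initialization. Section 3 proves stability and convergence. Section 4 proves Corollary 1.2 and the two lower bounds. Section 5 proves the moment theorem, and the Appendix contains two auxiliary lemmas.

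## 2. Generalized Spectral Initialization

Throughout we set
$$M=L^4,\qquad\varepsilon=L^{-14},\qquad\gamma=L^{-40},\qquad\lambda=L^{-2600},\qquad K=\lambda^{-4}.$$
The letter $C$ denotes absolute constants, and $n_0$ is so large that $L$ exceeds any of them. Each $g\in S$ lies in the copy $2g-S$, so $\beta_K\equiv0$ if $K\ge n$. We therefore assume $K<n$.

For $u\in\mathbb C^S$ put
$$\omega(u)=\max_{X\text{ a copy of }S}\|u|_X\|.$$
Then $\|u\|_\infty\le\omega(u)$, and setting entries to zero does not increase $\omega$. Let $\pi_M$ be the nearest-point projection of $\mathbb C$ onto the disc of radius $M$. The fourth moment form of a complex Gaussian vector is
$$W(u_1,u_2,u_3,u_4)=\langle u_1,u_3\rangle\langle u_2,u_4\rangle+\langle u_2,u_3\rangle\langle u_1,u_4\rangle .$$

**Conditions on the measurements.**

(I) For every unit vector $u\in\mathbb C^S$,
$$\Big|\int|\hat u|^2d\nu-1\Big|\le\gamma,\qquad\int_{\{|\hat u|>M\}}|\hat u|^2d\nu\le\gamma .$$

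(II) For all unit vectors $u_1,\dots,u_4\in\mathbb C^S$ with $\min_i\omega(u_i)\le\lambda$,
$$\Big|\int\pi_M(\hat u_1)\pi_M(\hat u_2)\overline{\pi_M(\hat u_3)\pi_M(\hat u_4)}\,d\nu-W(u_1,\dots,u_4)\Big|\le\varepsilon .$$

**Theorem 2.1.** *If $S$ is $\lambda$-spread and the frequencies are as in Theorem 1.1, then (I) and (II) hold with probability at least $1-n^{-4}$.*

The proof is given in Section 5. For the rest of Sections 2 and 3 we assume (I) and (II). No further randomness of $S$ or of the frequencies is used.

**Lemma 2.2.** *(a) For every unit vector $u$ and every set $E$ of indices, $\nu\{|\hat u|>M\}\le\gamma$ and $\int_E|\hat u|^2d\nu\le M^2\nu(E)+\gamma$.*

*(b) Let $u_1,\dots,u_4$ be as in (II). Suppose that $\nu(F^c)\le5\gamma$, and that $|\hat u_i|\le M$ on $F$ for at least two indices $i$. Then*
$$\Big|\int_F\hat u_1\hat u_2\overline{\hat u_3\hat u_4}\,d\nu-W(u_1,\dots,u_4)\Big|\le2\varepsilon .$$

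**Proof.** Part (a) is immediate from (I). For (b), let $F'=F\cap\{\max_i|\hat u_i|\le M\}$, whose complement has measure at most $9\gamma$. The integral over $F'$ differs from the one in (II) by at most $9M^4\gamma$. By (a) and Cauchy–Schwarz, it differs from the integral over $F$ by at most $M^2(9M^2+1)\gamma$. The sum of these errors is less than $\varepsilon$. ∎

**Lemma 2.3.** *If $\|x\|=1$ and $\beta_K(x)\ge1/L$, there is a unit vector $w_\star$ with $\langle x,w_\star\rangle\ge\beta_K(x)$ and $\omega(w_\star)\le L\lambda^2\le\lambda$.*

**Proof.** Start with $x'=x$. While some copy $X$ has $\|x'|_X\|^2>1/K$, set $x'$ to zero on $X$. This stops after fewer than $K$ steps, so $\|x'\|\ge\beta_K(x)$ and $\omega(x')\le\lambda^2$. Take $w_\star=x'/\|x'\|$. ∎

From the data we form
$$\rho^2=\frac1N\sum_jy_j,\qquad T=\{j:|y_j|\le2M^2\rho^2\},\qquad Y=\frac1{N\rho^2}\sum_{j\in T}y_jA_j-I .$$
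The matrix $Y$ can have spurious eigenvectors that concentrate on copies of $S$. We suppress them with a diagonal penalty, chosen by the multiplicative weights rule [1]. For a copy $X$, let $P_X$ be the coordinate projection onto $S\cap X$.

**Definition 2.1.** Let $\Lambda=\lambda^{-3}$. For $i=1,\dots,\Lambda$, define a probability vector on the $2n-1$ copies, and a diagonal matrix, by
$$p_i(X)\propto\exp\Big(\sum_{l<i}\|P_Xw_l\|^2\Big),\qquad D_i=\sum_Xp_i(X)P_X .$$
Let $w_i$ be a unit eigenvector for the largest eigenvalue of $Y-\Lambda D_i$. Put $Z=\Lambda^{-1}\sum_iw_iw_i^*$. The *generalized spectral initialization* $z_0$ is a top eigenvector of $YZY$ with norm $\rho$.

**Theorem 2.4.** *If $\beta_K(x)\ge1/L$ and $\|e\|_\nu\le\gamma\|x\|^2$, then $\operatorname{dist}(z_0,x)\le CL^{-12}\|x\|$.*

**Proof.** By scaling, let $\|x\|=1$. Then $|\rho^2-1|\le2\gamma$ and $\|Y\|\le3M^2$. The set
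$$F_0=\{|\hat x|\le M,\ |e|\le1\}\tag{2.1}$$
is contained in $T$, and $\nu(F_0^c)\le2\gamma$. Put $\Xi=Y-xx^*$, so that $\|\Xi\|\le4M^2$.

Let $w,v$ be unit vectors with $\omega(w)\le\lambda$. We have
$$\int_Ty\hat w\bar{\hat v}\,d\nu=\int_{F_0}|\hat x|^2\hat w\bar{\hat v}\,d\nu+\int_{F_0}e\hat w\bar{\hat v}\,d\nu+\int_{T\setminus F_0}y\hat w\bar{\hat v}\,d\nu .$$
By Lemma 2.2(b), the first term is within $2\varepsilon$ of $\langle(I+xx^*)w,v\rangle$. Splitting at $|\hat w|=M$ bounds the second by $2M\gamma+2\sqrt\gamma$. Lemma 2.2(a) bounds the third by $9M^4\gamma$. Hence $\|\Xi w\|\le3\varepsilon$. Treating the case $\omega(w)>\lambda\|w\|$ with the bound on $\|\Xi\|$, we obtain
$$\|\Xi w\|\le3\varepsilon\|w\|+4M^2\lambda^{-1}\omega(w)\qquad\text{for all }w\in\mathbb C^S.\tag{2.2}$$

Testing with $w_\star$ shows that the top eigenvalue of $Y-\Lambda D_i$ is at least $L^{-2}-3\varepsilon-L^2\lambda\ge\frac34L^{-2}$. We use only the weaker fact
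$$w_i^*Yw_i-\Lambda w_i^*D_iw_i\ge\tfrac12L^{-2}.\tag{2.3}$$
It gives $\operatorname{tr}(YZ)\ge\frac12L^{-2}$ and $w_i^*D_iw_i\le3M^2/\Lambda$.

Since $e^s\le1+2s$ on $[0,1]$, round $i$ multiplies the sum of the unnormalized weights by at most $1+2w_i^*D_iw_i$. After the last round, every copy $X$ therefore satisfies
$$\exp\big(\Lambda\operatorname{tr}(P_XZ)\big)\le2n\,e^{6M^2},\qquad\text{so}\qquad\operatorname{tr}(P_XZ)\le7M^2\lambda^3 .$$

Now let $w=\Lambda^{-1/2}\sum_i\sigma_iw_i$ with independent random signs $\sigma_i$. Then $\mathbb Eww^*=Z$. By Hoeffding's inequality and a union bound, $\mathbb E\max_g|w_g|^2/Z_{gg}\le CL$, where the maximum runs over $Z_{gg}>0$. Consequently $\mathbb E\,\omega(w)^2\le CLM^2\lambda^3$, and (2.2) gives
$$\|\Xi Z^{1/2}\|_F=(\mathbb E\|\Xi w\|^2)^{1/2}\le4\varepsilon .$$
Since $\operatorname{tr}Z=1$, it follows that
$$x^*Zx=\operatorname{tr}(YZ)-\operatorname{tr}(\Xi Z)\ge\tfrac13L^{-2},\qquad\|YZY-(x^*Zx)xx^*\|\le9\varepsilon .$$
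The top eigenvalue of $YZY$ is thus at least $\frac14L^{-2}$. Projecting the eigenvector equation onto $x^\perp$ shows that the component of $z_0/\rho$ in $x^\perp$ has norm at most $36L^2\varepsilon$. Together with $|\rho-1|\le2\gamma$, this proves the theorem. ∎

**Remark.** Multiplication by $Y$ takes two Fourier transforms. The numbers $\|P_Xw\|^2$ and the diagonal of $D_i$ are obtained from convolutions with $1_S$ or its reflection. From a random start, the power method applied to $Y-\Lambda D_i+2\Lambda I$ achieves (2.3) in $L^{O(1)}$ steps with high probability. The last eigenvector is separated from the rest of the spectrum, and an error of $L^{-12}$ in it is harmless. This gives the running time stated in the Introduction.

## 3. Phase Retrieval with Fourier Measurements

We refine $z_0$ by Wirtinger flow [5], with a truncation in the spirit of [6]. Put $T(z)=\{j\in T:|\hat z(t_j)|\le2M\rho\}$ and
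$$z_{k+1}=z_k-\frac{L^{-19}}{\rho^2}\nabla(z_k),\qquad\nabla(z)=\frac1N\sum_{j\in T(z)}(z^*A_jz-y_j)A_jz .\tag{3.1}$$
In this section $\|x\|=1$, $\beta:=\beta_K(x)\ge1/L$ and $\|e\|_\nu\le\gamma$.

**Lemma 3.1 (Stability).** *Let $H=pp^*-qq^*$, where $p,q\in\mathbb C^S$ and $x\in\operatorname{span}(p,q)$. Put $f=|\hat p|^2-|\hat q|^2$. If $\nu(F^c)\le3\gamma$, then*
$$\|H\|_*\le7\beta^{-1}\|1_Ff\|_\nu .$$

**Proof.** Write $\Delta=\|1_Ff\|_\nu$ and $w=w_\star$. The spectral decomposition $H=\sum_i\alpha_iu_iu_i^*$ gives $f=\sum_i\alpha_i|\hat u_i|^2$. By (I) and Lemma 2.2(a),
$$|\operatorname{tr}H|\le\Delta+\varepsilon\|H\|_* .$$
For a unit vector $v$, let $F'=F\cap\{|\hat w|\le M,\ |\hat v|\le M\}$. Lemma 2.2(b) yields $\|1_{F'}\hat w\hat v\|_\nu\le3/2$ and
$$\Big|\int_{F'}f\hat w\bar{\hat v}\,d\nu-(\operatorname{tr}H)\langle w,v\rangle-\langle Hw,v\rangle\Big|\le2\varepsilon\|H\|_* .$$
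Therefore $\|Hw\|\le\frac52\Delta+3\varepsilon\|H\|_*$.

If $p$ and $q$ are linearly dependent, then $\|H\|_*=|\operatorname{tr}H|$. Otherwise $H$ has one positive and one negative eigenvalue, and its range contains $x$. The projection of $w$ onto this range has norm at least $\beta$, so $\|Hw\|\ge\beta\min(|\alpha_1|,|\alpha_2|)$. In both cases
$$\|H\|_*\le2\beta^{-1}\|Hw\|+|\operatorname{tr}H|\le\beta^{-1}\big(6\Delta+7\varepsilon\|H\|_*\big).$$
Since $7\varepsilon/\beta\le1/7$, the lemma follows. ∎

**Lemma 3.2 (Local Curvature and Smoothness).** *Suppose $\operatorname{dist}(z,x)\le L^{-11}$, and choose the phase of $x$ so that $h=z-x$ has norm $\operatorname{dist}(z,x)$. Then $\nabla(z)=\nabla_0+\nabla_1$, where*
$$\operatorname{Re}\langle\nabla_0,h\rangle\ge\frac{\|h\|^2}{50L^2},\qquad\|\nabla_0\|\le3M^2\|h\|,\qquad\|\nabla_1\|\le4M\|e\|_\nu .$$

**Proof.** The choice of phase makes $\langle h,x\rangle$ real. With $F_0$ from (2.1), let $F=F_0\cap\{|\hat h|\le M\|h\|\}$. Then $F\subset T(z)$ and $\nu(F^c)\le3\gamma$. We claim that
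$$1_{T(z)}(|\hat z|^2-y)\hat z=P+R_0+R_1,\qquad P=2\cdot1_F\operatorname{Re}(\bar{\hat x}\hat h)\,\hat x,$$
with
$$|R_0|\le36M^2|\hat h|\,(\|h\|+1_{F^c}),\qquad|R_1|\le3M|e| .$$
Take $R_1=-e\hat z$ on $T(z)\cap\{|\hat h|\le M\}$, and $R_1=0$ elsewhere. Inside $T(z)$ there are three cases.

- On $F$, expansion in $\hat h$ gives $|R_0|\le4M|\hat h|^2\le4M^2\|h\||\hat h|$.
- Off $F$, where $|\hat h|\le M$, we have $|\hat z|\le3M$ and $|\hat x|\le4M$. Hence $|R_0|\le21M^2|\hat h|$.
- Where $|\hat h|>M$, the whole expression is at most $36M^3\le36M^2|\hat h|$.

This proves the claim. By Lemma 2.2(a),
$$\|R_0\|_\nu\le CM^2(\|h\|+M\sqrt\gamma)\|h\|\le CL^{-3}\|h\|.$$

The map $\mathcal A^*f=N^{-1}\sum_jf_ja_j$ has norm at most $\sqrt{1+\gamma}$. Put $\nabla_0=\mathcal A^*(P+R_0)$ and $\nabla_1=\mathcal A^*R_1$. The two upper bounds follow.

For the lower bound, apply Lemma 3.1 with $p,q=(x\pm h)/\sqrt2$. Here $H=xh^*+hx^*$ and $\|H\|_*^2\ge\|H\|_F^2\ge2\|h\|^2$. Thus
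$$\operatorname{Re}\langle\mathcal A^*P,h\rangle=\tfrac12\big\|1_F\cdot2\operatorname{Re}(\bar{\hat x}\hat h)\big\|_\nu^2\ge\frac{\beta^2}{49}\|h\|^2 .$$
The contribution of $R_0$ is at most $CL^{-3}\|h\|^2$. ∎

**Proposition 3.3.** *If $\operatorname{dist}(z_k,x)\le L^{-11}$, then*
$$\operatorname{dist}(z_{k+1},x)\le(1-L^{-22})\operatorname{dist}(z_k,x)+5L^{-15}\|e\|_\nu\le L^{-11}.$$

**Proof.** With $\xi=L^{-19}/\rho^2$, Lemma 3.2 gives
$$\|h-\xi\nabla_0\|^2\le\Big(1-\frac{\xi}{25L^2}+9\xi^2L^{16}\Big)\|h\|^2\le(1-2L^{-22})\|h\|^2 .$$
Also $\xi\|\nabla_1\|\le5L^{-15}\|e\|_\nu$. The last inequality of the proposition follows from $\|e\|_\nu\le L^{-40}$. ∎

**Proof of Theorem 1.1.** Theorem 2.1 gives (I) and (II), and both conclusions are invariant under scaling. Part (a) is Lemma 3.1 with $p=z$, $q=x$ and $F$ the full index set. Part (b) follows from Theorem 2.4 by iterating Proposition 3.3. ∎

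## 4. The Sparsity Threshold and Its Sharpness

**Proof of Corollary 1.2.** Choose $C_1$ large in terms of $C_0$. If $d/n>1/K$, then $k_0\ge d$ and there is nothing to prove. Otherwise Theorem 1.1 applies.

Let $k=\lceil8d^2/n+6\log n\rceil$ and suppose $|S\cap X|\ge3k+8$ for a copy $X$. If $X=S+r$, a greedy choice finds $k$ disjoint pairs $\{g,g-r\}$ in $S$. If $X=r-S$, it finds $k$ disjoint pairs $\{g,r-g\}$, because $2g=r$ has at most eight solutions. For a given shift or reflection this has probability at most
$$\binom nk(d/n)^{2k}\le(e/8)^k\le n^{-6}.$$
So with probability at least $1-2n^{-5}$, any $K$ copies cover at most $K(3k+8)\le k_0$ points of $S$. On this event, $\beta_K(x)\|x\|$ is at least the distance from $x$ to the $k_0$-sparse vectors. ∎

The next result shows that no choice of support can lower the threshold by more than the logarithmic factor.

**Proposition 4.1.** *For every $S\subset G$ with $d\ge2$, there are unit vectors $x,z\in\mathbb C^S$ with $|\hat x|\equiv|\hat z|$ and $|\langle x,z\rangle|^2\le1/2$, such that $x$ has distance at least $1/\sqrt2$ from all $\frac16(1+d^2/n)$-sparse vectors.*

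**Proof.** By averaging, some $r\ne0$ satisfies
$$k:=|S\cap(S+r)|\ge\max\Big(1,\frac{d(d-1)}{n-1}\Big)\ge\frac13\Big(1+\frac{d^2}n\Big).$$
Give $x$ modulus $k^{-1/2}$ on this set, with independent uniform phases, and put $z_g=x_{g+r}$. If $k=1$, then $x\perp z$. If $k\ge2$, then $\mathbb E|\langle x,z\rangle|^2\le1/k\le1/2$. In either case $x$ has distance at least $1/\sqrt2$ from the $k/2$-sparse vectors. ∎

The restriction on the density cannot be relaxed to a small constant. From now on, $\mu$ is the uniform probability on $G$.

**Proposition 4.2.** *Fix $\delta\in(0,1)$, and let $S$ contain each point of $\mathbb Z_n$ independently with probability $\delta$. There is $c=c(\delta)>0$ such that, with probability tending to one, there are a unit vector $x\in\mathbb C^S$ with $\|x\|_\infty^2\le2/d$ and a vector $z\in\mathbb C^S$ satisfying*
$$\big\||\hat z|^2-|\hat x|^2\big\|_\mu<n^{-c}\|zz^*-xx^*\|_* .$$

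**Proof.** Let $\ell+1=\lfloor\log n/(2\log(1/\delta))\rfloor$. With probability tending to one, $d\ge0.9\delta n$ and $S$ contains $\ell+1$ consecutive points. Place the numbers $\binom\ell j$ on these points and normalize them to a unit vector $h$. Then
$$|\hat h(t)|\le\sqrt{2\ell+1}\,|\cos(\pi t/n)|^\ell .$$

For real $x$, the requirement that $\hat x(t)=0$ for $|t|\le\delta n/8$ consists of at most $d/2$ real linear equations. An extreme point of the corresponding section of $[-1,1]^S$ has at least $d/2$ entries equal to $\pm1$. Normalize it to obtain $x$. Then
$$\|\hat x\hat h\|_\mu\le\sqrt{2\ell+1}\cos^\ell(\pi\delta/8)\le n^{-2c}$$
for a suitable $c>0$. On the other hand, $\|xh^*+hx^*\|_*\ge\sqrt2$. Take $z=x+sh$ with $s>0$ sufficiently small. ∎

## 5. Proof of Theorem 2.1

The four vectors in (II) may depend on $S$, and there are too many of them for a direct union bound. We replace three of them by much sparser random roundings. This is Maurey's empirical method, familiar from restricted isometry estimates [14]. The sparse vectors then determine a small set of exceptional coordinates, in the manner of the fingerprints in the container method [2, 15]. The decomposition by coefficient size goes back at least to Bourgain [4].

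The rounding error is large in norm. The point of the proof is that, apart from the Gaussian terms, very little of it falls on the support of the fourth vector.

In this section $Q=L^{50}$, so $\lambda=Q^{-52}$. Integrals are taken with respect to $\mu$. We write $\phi[g]=\int\phi\bar\chi_g$, so that $\sum_g|\phi[g]|^2=\|\phi\|_\mu^2$.

A *dyadic number* is a power of two in $[n^{-3},2]$. A vector in $\mathbb C^G$ is *$m$-simple* if it has at most $m$ nonzero entries, whose real and imaginary parts lie in $[-1,1]$ and are multiples of the smallest dyadic number. There are at most $n^{8m}$ such vectors. Let $\mathcal B_m$ consist of the following subsets of $G$, where $\theta$ is dyadic and $v,v_1,v_2,v_3$ are $m$-simple:

1. the sets $\{g:|\hat v(-g)|>\theta\}$;
2. the sumsets $R+R'$ with $|R|,|R'|\le m$;
3. the sets $\{g:|(1_{F'}\hat v_1\hat v_2\bar{\hat v}_3)[g]|>\theta\}$, where $F'=\{\max_i|\hat v_i|\le Q\}$.

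This family does not depend on $S$, and $|\mathcal B_m|\le n^{25m}$.

**Lemma 5.1.** *With probability at least $1-e^{-L^2/2}$,*
$$|S\cap B|\le8\lambda|B|+mL^2\qquad\text{for all }m\ge1\text{ and }B\in\mathcal B_m.\tag{5.1}$$

**Proof.** Let $k$ be the least integer exceeding the right side. Then
$$\mathbb P(|S\cap B|\ge k)\le\binom{|B|}k\lambda^k\le(e/8)^k\le e^{-mL^2}.$$
Sum over $B$ and $m$. ∎

From here on we fix a set $S$ satisfying (5.1). The next estimate is an upper restricted isometry bound of the kind proved in [14]. We include a proof because $S$ is only assumed to be spread.

**Lemma 5.2.** *For all $u\in\mathbb C^S$ and $E\subset G$,*
$$\int_E|\hat u|^2\le L^6(\lambda+\mu(E))\|u\|^2.$$
*If $\|u\|\le1$, then $\mu\{|\hat u|>M/2\}\le\lambda$ and $\int_{\{|\hat u|>M/2\}}|\hat u|^2\le2L^6\lambda$.*

**Proof.** We may assume $b:=\mu(E)\ge1/n$. By duality it suffices to bound $\sum_{g\in S}|\phi[g]|^2$ for $\phi$ supported on $E$ with $\|\phi\|_\mu=1$. The vector $v=\phi/n$ satisfies $\|v\|_1\le\sqrt b$ and $\phi[g]=\hat v(-g)$.

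Fix a dyadic $\theta\in[1/n,\sqrt b]$, and let $\tau$ be the largest dyadic number not exceeding $\theta^2/(L^2\sqrt b)$. Lemma A.1 gives an $m$-simple vector $v'$, with $m\le16bL^2\theta^{-2}$, such that $\|\hat v'-\hat v\|_\infty\le\theta$. The set $B=\{g:|\hat v'(-g)|>2\theta\}$ belongs to $\mathcal B_m$, and
$$\{g:|\phi[g]|>3\theta\}\subset B\subset\{g:|\phi[g]|>\theta\}.$$
By Parseval's identity $|B|\le\theta^{-2}$, so (5.1) gives
$$\#\{g\in S:|\phi[g]|>3\theta\}\le(8\lambda+16bL^4)\theta^{-2}.$$
Every coefficient of modulus above $6/n$ has modulus in $(3\theta,6\theta]$ for one of at most $2L$ such values of $\theta$. Hence
$$\sum_{g\in S}|\phi[g]|^2\le72L(8\lambda+16bL^4)+36/n\le L^6(\lambda+b).$$

For $E=\{|\hat u|>M/2\}$ this gives $\frac14L^8\mu(E)\le L^6(\lambda+\mu(E))$. Thus $\mu(E)\le\lambda$, and the last assertion follows. ∎

Next we show that no large subset of $S$ has many popular sums or differences.

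**Lemma 5.3.** *Let $J\subset S$ have size $s\ge Q^{50}$, and let $\sigma\in\{\pm1\}$. Fewer than $Q^{33}$ elements of $G$ have $sQ^{-16}$ or more representations $g+\sigma g'$ with $g,g'\in J$.*

**Proof.** Suppose that $R$ consists of $Q^{33}$ such elements. For $g\in J$, let $D(g)=\#\{g'\in J:g+\sigma g'\in R\}$. Then $D(g)\le Q^{33}$ and $\sum_gD(g)\ge sQ^{17}$. So at least $sQ^{-16}/2$ points of $J$ have $D(g)\ge Q^{17}/2$.

Let $J'$ consist of $m=\lceil2sQ^{-17}\rceil$ independent uniform points of $J$. Each of the points just found lies in $B=R-\sigma J'$ with probability at least $1-1/e$. For some choice of $J'$, therefore, $|S\cap B|\ge sQ^{-16}/4$.

Since $Q^{33}\le m\le3sQ^{-17}$, we have $B\in\mathcal B_m$ and $|B|\le3sQ^{16}$. Then (5.1) gives $|S\cap B|\le24sQ^{-36}+3sL^2Q^{-17}$, a contradiction. ∎

For $F\subset G$, define
$$\mathcal E_F(u_1,\dots,u_4)=\int_F\hat u_1\hat u_2\overline{\hat u_3\hat u_4}-W(u_1,\dots,u_4).$$
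This form is additive in each argument. The following lemma is the main estimate.

**Lemma 5.4.** *Let $J\subset S$ have size $s\ge Q^{50}$, and let $\mu(F^c)\le8L\lambda$. Let $u_1,\dots,u_4$ be supported on $J$, with $\|u_i\|\le1$ and $|\hat u_i|\le2M$ on $F$. If*
$$\min_i\omega(u_i)\le\lambda\qquad\text{and}\qquad\min_i\|u_i\|_\infty\le3/\sqrt s,$$
*then $|\mathcal E_F(u_1,\dots,u_4)|\le CL^{-16}$.*

**Proof.** The modulus of $\mathcal E_F$ is unchanged by swapping $u_1$ with $u_2$, swapping $u_3$ with $u_4$, or swapping the two pairs. So we may assume $\|u_4\|_\infty\le3/\sqrt s$. Fix an index $i_0$ with $\omega(u_{i_0})\le\lambda$. Define
$$\Phi_g(u_1,u_2,u_3)=(1_F\hat u_1\hat u_2\bar{\hat u}_3)[g]-\langle u_1,u_3\rangle u_{2,g}-\langle u_2,u_3\rangle u_{1,g}.$$
Then $\mathcal E_F=\sum_g\bar u_{4,g}\Phi_g$. We measure changes in $\Phi$ by the seminorm
$$|f|_J=\sum_g|u_{4,g}||f_g|\le\|f\| .$$

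*Step 1: rounding.* Let $\tau$ be the largest dyadic number not exceeding $Q/\sqrt s$. We round $u_1,u_2,u_3$ with mesh $\tau$, one at a time. If $i_0\le3$, we round $u_{i_0}$ last.

Consider the step in which $u_j$ is replaced by $u_j'=u_j+\zeta$. By Lemma A.1, with probability at least $1/2$ the vector $u_j'$ is $m$-simple for $m=\lfloor16s/Q\rfloor$, and $\|\zeta\|\le\|\hat\zeta\|_\infty\le Q/2$. In that case
$$\|u_j'\|\le Q\qquad\text{and}\qquad|\hat u_j'|\le Q\ \text{ on }F.\tag{5.2}$$
We shall show that the expected change in $\Phi$ is at most $CQ^{-3/2}$. We can then fix an outcome with these properties for which the change is at most $1/Q$, and pass to the next vector.

Let $v,v'$ be the current values of the other two arguments of $\Phi$, in their order. Both are supported on $J$ and obey the bounds (5.2). Define
$$\begin{aligned}\sigma&=-1,&\kappa(r)&=(1_F\hat v\bar{\hat v}')[r]-\langle v,v'\rangle1_{\{r=0\}}&&\text{if }j\le2,\\ \sigma&=+1,&\kappa(r)&=(1_F\hat v\hat v')[r]&&\text{if }j=3.\end{aligned}$$
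The change in $\Phi_g$ equals
$$\begin{aligned}&\sum_{g'}\zeta_{g'}\kappa(g-g')-\langle\zeta,v'\rangle v_g&&\text{if }j\le2,\\ &\sum_{g'}\bar\zeta_{g'}\kappa(g+g')-\langle v,\zeta\rangle v'_g-\langle v',\zeta\rangle v_g&&\text{if }j=3.\end{aligned}$$
The terms with inner products have expected seminorm at most $2\tau Q^2\le2Q^{-22}$. Call the remaining sum $f_g$, and put
$$\Gamma(r)=\sum_{g+\sigma g'=r}|u_{4,g}||u_{j,g'}|\le1 .$$
The entries of $\zeta$ are independent and centered, with $\mathbb E|\zeta_{g'}|^2\le2\tau|u_{j,g'}|$. By Cauchy–Schwarz,
$$(\mathbb E|f|_J)^2\le\|u_4\|_1\sum_g|u_{4,g}|\,\mathbb E|f_g|^2\le2Q\sum_r|\kappa(r)|^2\Gamma(r).\tag{5.3}$$

*Step 2: the variance.* Parseval's identity gives $\sum_r|\kappa(r)|^2\le4Q^4$. By Lemma 5.2, removing the factor $1_F$ changes each $\kappa(r)$ by at most
$$\int_{F^c}|\hat v||\hat v'|\le9L^7\lambda Q^2\le Q^3\lambda .$$
Without that factor, $\kappa(r)$ equals $1_{\{r\ne0\}}\sum_{g-g'=r}v_g\bar v'_{g'}$ if $j\le2$, and $\sum_{g+g'=r}v_gv'_{g'}$ if $j=3$.

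Suppose first that $i_0\in\{j,4\}$. The sum defining $\Gamma(r)$ involves only the entries of $u_{i_0}$ in one copy of $S$, so $\Gamma(r)\le\lambda$. The only exception is $r=0$ with $j\le2$, and there $|\kappa(0)|\le Q^3\lambda$. Thus the sum in (5.3) is at most
$$4Q^4\lambda+Q^6\lambda^2\le Q^{-4}.$$

Suppose next that $i_0\notin\{j,4\}$. By our order of rounding, one of $v,v'$ is the unrounded vector $u_{i_0}$. The formulas above then give $|\kappa(r)|\le Q\lambda+Q^3\lambda$ for every $r$. If $r$ has $k$ representations $g+\sigma g'$ in $J$, then $\Gamma(r)\le3\sqrt{k/s}$. By Lemma 5.3, $\Gamma(r)\le3Q^{-8}$ for all but $Q^{33}$ values of $r$. The sum in (5.3) is at most
$$12Q^{-4}+Q^{33}(2Q^3\lambda)^2\le13Q^{-4}.$$

In both cases $\mathbb E|f|_J\le6Q^{-3/2}$, as required. After three steps we have $m$-simple vectors $u_1',u_2',u_3'$ satisfying (5.2), with
$$\big|\Phi(u_1,u_2,u_3)-\Phi(u_1',u_2',u_3')\big|_J\le3/Q.\tag{5.4}$$

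*Step 3: counting.* Let $F'=\{\max_{i\le3}|\hat u_i'|\le Q\}$, which contains $F$, and let $\psi=1_{F'}\hat u_1'\hat u_2'\bar{\hat u}_3'$. Then
$$\|\psi\|_\mu\le Q^3,\qquad\|\psi-1_F\psi\|_\mu\le Q^3\sqrt{8L\lambda}\le1/Q .\tag{5.5}$$
Let $\theta$ be the largest dyadic number not exceeding $1/(Q\sqrt s)$. The set $B=\{g:|\psi[g]|>\theta\}$ belongs to $\mathcal B_m$ and has at most $4Q^8s$ points. Let $U$ be the union of $S\cap B$ with the supports of $u_1'$ and $u_2'$. By (5.1), $|U|\le17L^2s/Q$.

For $g\in J\setminus U$ we have $\Phi_g(u_1',u_2',u_3')=(1_F\psi)[g]$ and $|\psi[g]|\le\theta$. Hence, by (5.4) and (5.5),
$$\sum_{g\notin U}|u_{4,g}||\Phi_g(u_1,u_2,u_3)|\le\frac3Q+\frac1Q+\theta\sqrt s\le\frac5Q .$$
On $U$ we use the original vectors, for which $\|\Phi(u_1,u_2,u_3)\|\le4M^2+2$. This gives
$$\sum_{g\in U}|u_{4,g}||\Phi_g(u_1,u_2,u_3)|\le3\sqrt{|U|/s}\,(4M^2+2)\le CL^9Q^{-1/2}=CL^{-16}.$$
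Adding the two bounds proves the lemma. ∎

**Proof of Theorem 2.1.** First suppose that all frequencies are used. Condition (I) follows from Parseval's identity and Lemma 5.2.

Take $u_1,\dots,u_4$ as in (II), and order $S$ by decreasing $\max_i|u_{i,g}|$. At the $k$-th point this maximum is at most $2/\sqrt k$. For $l\ge0$, let $J_l$ consist of the first $\min(2^lQ^{50},d)$ points, stopping when $J_l=S$. There are at most $2L$ levels. Put $u_i^l=u_i|_{J_l}$ and
$$F=\{t:|\hat u_i^l(t)|\le M\text{ for all }i,l\}.$$
Lemma 5.2 gives $\mu(F^c)\le8L\lambda$. So the error in (II) is at most $|\mathcal E_F(u_1,\dots,u_4)|+8LM^4\lambda$.

Some $u_i^0$ has $\|u_i^0\|_1\le Q^{50}\lambda=Q^{-2}$. Therefore
$$|\mathcal E_F(u_1^0,\dots,u_4^0)|\le(M^3+2)Q^{-2}.$$
Now pass from level $l-1$ to level $l$, changing one argument at a time. Each change is a value of $\mathcal E_F$ on restrictions of $u_1,\dots,u_4$ to subsets of $J_l$. One argument is $u_i^l-u_i^{l-1}$, whose entries have modulus at most $3/\sqrt{|J_l|}$. Lemma 5.4 applies to each of these at most $8L$ changes. The total error in (II) is thus at most $CL^{-15}\le\varepsilon/2$.

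For sampled frequencies, condition on $S$ and apply Lemma A.2. It gives (II) and the first part of (I). By Lemma 5.2 and Lemma A.2, every unit vector $u$ also satisfies $\int\min(|\hat u|^2,M^2/4)\,d\nu\ge1-\gamma/4$. Hence
$$\int_{\{|\hat u|>M\}}|\hat u|^2d\nu\le\frac43\int\big(|\hat u|^2-\min(|\hat u|^2,M^2/4)\big)\,d\nu\le\gamma .$$
The total failure probability is at most $e^{-L^2/2}+e^{-L^2}\le n^{-4}$. ∎

## Appendix A

**Lemma A.1.** *Let $v\in\mathbb C^G$ with $\|v\|_\infty\le1$, and let $\tau\le1$ be dyadic. Round all real and imaginary parts independently, without bias, to adjacent multiples of $\tau$, obtaining $v'=v+\zeta$. Then $v'$ vanishes wherever $v$ does, and*
$$\mathbb E|\zeta_g|^2\le\min(\tau^2,2\tau|v_g|).$$
*With probability at least $1/2$, the vector $v'$ is $\lfloor8\|v\|_1/\tau\rfloor$-simple and*
$$\|\hat\zeta\|_\infty\le C\big(\sqrt{\tau\|v\|_1L}+\tau L\big).$$

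**Proof.** The rounding of a real number $a$ has variance at most $\min(\tau^2/4,\tau|a|)$, and it is nonzero with probability at most $|a|/\tau$. So the expected support size of $v'$ is at most $2\|v\|_1/\tau$. Markov's inequality gives the support bound with probability at least $3/4$.

Each $\hat\zeta(t)$ is a sum of independent centered terms of modulus at most $2\tau$, with total variance at most $2\tau\|v\|_1$. Bernstein's inequality and a union bound over the $n$ frequencies give the last estimate with probability at least $3/4$. ∎

**Lemma A.2.** *Fix a nonempty set $S$, and draw $N\ge dL^{120}$ independent uniform frequencies. With probability at least $1-e^{-L^2}$, the $\nu$-integral and the $\mu$-integral of each of the functions*
$$|\hat u_1|^2,\qquad\min(|\hat u_1|^2,M^2/4),\qquad\pi_M(\hat u_1)\pi_M(\hat u_2)\overline{\pi_M(\hat u_3)\pi_M(\hat u_4)}$$
*differ by at most $\gamma/8$, for all unit vectors $u_1,\dots,u_4\in\mathbb C^S$.*

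**Proof.** The matrices $A_j$ are independent and positive semidefinite, with mean $I$ and norm $d$. For $0<\eta<1$, the matrix Chernoff inequality [16] gives
$$\mathbb P\Big(\Big\|\frac1N\sum_jA_j-I\Big\|>\eta\Big)\le2d\exp\Big(-\frac{N\eta^2}{3d}\Big).$$
Taking $\eta=\gamma/8$ handles the first family.

For the other two families, take a $1/n$-net of the unit sphere with at most $(3n)^{2d}$ points. Moving the vectors to the net changes each function uniformly by at most $4M^3n^{-1/2}$. This is less than $\gamma/32$ because $n>K$. The functions are bounded by $M^4$. By Hoeffding's inequality, the probability of a deviation above $\gamma/16$ somewhere on the net is at most
$$C(3n)^{8d}\exp\big(-N\gamma^2/(CM^8)\big)\le\exp(-dL^7).$$
The two failure probabilities sum to less than $e^{-L^2}$. ∎
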